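\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Y}{\boldsymbol{Y}'}
\newcommand{\TA}{\mathcal{T}_A}
\newcommand{\TB}{\mathcal{T}_B}

\title{Unique edge weights in tree-Wasserstein ground metric learning:\\
a proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ground metrics can be learned without labels by placing samples and features
on two trees and fitting the edge weights of each tree to the Wasserstein
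distances of the other. The main theorem of D\"usterwald, Hromadka and Yamada
says that each fit has a unique non-negative solution when the root has degree
at least three. Its proof rests on a long induction for the rank of the matrix
of leaf-to-leaf paths. A shorter proof of full rank, known in phylogenetics,
constructs a quartet of leaves around every edge. In this work, we dispense
with both the induction and the quartets. If all leaf-to-leaf paths have signed
weight zero, then the depths of two leaves average to the depth of their lowest
common ancestor. At the root, this forces every leaf to have depth zero, and
every other depth is an average of two zeros. The same argument handles roots
of degree two and gives a basis of paths in linear time. Finally, an example
with four samples shows that the solution in the theorem must be understood in
the least squares sense, which is the sense used in the original proof and
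algorithm.
\end{abstract}

\section{Introduction}

A weighted tree describes all distances between $n$ data points with fewer than
$2n$ numbers. This makes trees attractive for metric learning: once the shape
is fixed, only the edge weights have to be fitted. The data, however, sit at
the leaves, so the weights are seen only through their sums along leaf-to-leaf
paths. Why should these sums determine every edge?

This question underlies the Tree-WSV algorithm of \citet{DHY}. Their Theorem~2.4
guarantees a unique weight update, and its difficulty lies in their Lemma~2.3,
which computes the rank of the path matrix.

To see the idea of our proof, consider a root joined to three leaves. If the
three leaf-to-leaf paths have weight zero, we have three numbers of which any
two are opposite, so all three are zero. In a larger tree, the same reasoning
applies to the paths from the root to the leaves. Nothing further has to be
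solved, because the depth of each remaining node is an average of leaf depths.

\subsection{Previous and related work}

We recall the learning problem, the existing proofs of the rank formula, and
the ideas that we borrow.

\medskip\noindent
\textbf{Ground metric learning on trees:}
\citet{HCP} introduced Wasserstein singular vectors (WSVs), in which the metric
on samples and the metric on features each induce the other through optimal
transport. \citet{Yamada} wrote tree distances as linear functions of the edge
weights, fitted the weights by non-negative regression, and interpreted zero
weights as merged nodes. \citet{DHY} combined these approaches. We keep their
passage from full rank to uniqueness by convexity, and the merging step. The
part that we replace is the proof of the rank formula.

\medskip\noindent
\textbf{The inductive proof:}
\citet[Appendix~C]{DHY} induct on the number of nodes. After two base cases,
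they detach a family of sibling leaves and join bases for the two resulting
trees. Families of size two and larger families need separate arguments.

\medskip\noindent
\textbf{The quartet proof:}
That leaf distances determine edge weights is classical \citep{Buneman,SS}. The
shortest published proof of full rank that we know is that of
\citet[Lemma~2.1 of the arXiv version]{MP}. For each edge $e$, one chooses
leaves $i,j$ in different branches beyond one end and leaves $k,l$ in different
branches beyond the other, repeating a leaf when $e$ is pendant. One then checks
that the path indicators satisfy
$\y_{ik}+\y_{jl}-\y_{ij}-\y_{kl}=2\cdot\bs{1}_e$.

\medskip\noindent
\textbf{Depths, odd cycles and bases:}
Describing a rooted tree by the depths of lowest common ancestors is standard;
see the cophenetic vectors of \citet{Cardona}. When the tree is re-rooted at a
leaf, these depths are Gromov products, also known as the Farris transform
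\citep[see][Chapter~7]{SS}. This gives another short route to full rank, and it
is the closest relative of ours. The sign argument for three leaves is the
well-known star tree case \citep[Proposition~3.1]{DHS14}. Sets of leaf pairs
that determine all weights are studied by \citet{DHS12,DHS14}, and our basis is
a variant of their pointed covers \citep[Section~5.1]{DHS14}.

\subsection{Contributions}

Neither the rank formula nor the ingredients above are new. Our contribution is
to combine them so that the only equations to be solved are those at the given
root.
\begin{itemize}
\item We prove Theorem~2.4 of \citet{DHY} and both cases of their rank lemma
(Theorem~\ref{main} and Lemma~\ref{rank}). Full rank takes a few lines and no
induction. Compared with the classical short proofs, the saving is smaller but
concrete: there is no re-rooting, no configuration to build around an edge, no
distinction between pendant and interior edges, and no inversion formula to
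verify. The one identity we use is the definition of the path matrix.
\item The proof selects one pair of leaves for each non-root node. These pairs
form a basis, and the resulting linear system is solved in linear time
(Proposition~\ref{basis}).
\item The least squares conclusion cannot be strengthened to exact
solvability, and the minimiser can depend on the pairs used
(Section~\ref{toy}).
\end{itemize}

\section{Tree edge weights by averaging}

\subsection{Path weights are determined by three depths}

Let $\bs{a}_1,\dots,\bs{a}_n$ be the rows of a data matrix
$\bs{X}\in\R_+^{n\times m}$, normalised to sum to one. They label the leaves
$1,\dots,n$ of a tree $\TA$ with root $r$ and $N$ nodes, where $n\ge2$. As in
\citet[Appendix~C]{DHY}, \emph{every non-leaf node has at least two children}.
This convention is needed for uniqueness, since the two halves of a subdivided
edge lie on the same leaf-to-leaf paths. A \emph{branch} will mean a child of
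the root together with all its descendants. We write $i\wedge j$ for the lowest
common ancestor of $i$ and $j$.

For a node $v$, let $\z_v\in\{0,1\}^{N-1}$ indicate the edges on the path from
$r$ to $v$. The tree parameter $\bs{Z}^{(A)}$ has columns $\z_1,\dots,\z_n$. The
path matrix $\Y\in\{0,1\}^{(N-1)\times n^2}$ has columns
\[
  \y_{ij}=\z_i+\z_j-2\,\z_i\circ\z_j ,
\]
where $\circ$ is the entrywise product. Thus $\y_{ij}$ indicates the path from
$i$ to $j$.

Given edge weights $\w\in\R^{N-1}$ of any sign, call $h(v)=\w^\top\z_v$ the
\emph{depth} of $v$. Then $h(r)=0$, and the weight of an edge is the depth of
its child end minus the depth of its parent end. The paths from $r$ to $i$ and
to $j$ share exactly the path from $r$ to $i\wedge j$. Hence
$\z_i\circ\z_j=\z_{i\wedge j}$, and the definition of $\y_{ij}$ reads
\begin{equation}\label{depth}
  \w^\top\y_{ij}=h(i)+h(j)-2h(i\wedge j).
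\end{equation}

The normalised columns of $\bs{X}$ label the leaves of a second tree $\TB$, with
tree parameter $\bs{Z}^{(B)}$ and weights $\w_B\ge0$. For fixed $\w_B$ and
$\lambda_A>0$, Tree-WSV fits the weights $\w=\w_A$ of $\TA$ to the system
\begin{equation}\label{system}
  \lambda_A\,\w^\top\y_{ij}=\delta_{ij}\quad(1\le i,j\le n),
  \qquad
  \delta_{ij}=\bigl\|\operatorname{diag}(\w_B)\,\bs{Z}^{(B)}
  (\bs{a}_i-\bs{a}_j)\bigr\|_1 .
\end{equation}
Here $\delta_{ij}$ is the tree-Wasserstein distance (TWD) between $\bs{a}_i$ and
$\bs{a}_j$ on $\TB$. The fit is by non-negative least squares (NNLS) on a set
$U$ of leaf pairs:
\begin{equation}\label{nnls}
  \text{minimise}\quad
  F_U(\w)=\sum_{(i,j)\in U}\bigl(\lambda_A\,\w^\top\y_{ij}-\delta_{ij}\bigr)^2
  \quad\text{over }\w\ge0 .
\end{equation}
We call $U$ \emph{spanning} if the vectors $\y_{ij}$ with $(i,j)\in U$ span the
column space of $\Y$. This includes the set of all pairs, and every basis set
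of the kind used by \citet{DHY}.

\subsection{The weight update exists and is unique}

\begin{lemma}\label{rank}
The matrix $\Y$ has rank $N-1$ if the root has degree at least $3$, and rank
$N-2$ if the root has degree $2$.
\end{lemma}

\noindent\textbf{Proof:}
Suppose that $\w^\top\Y=0$. By \eqref{depth}, all leaves $i,j$ satisfy
\begin{equation}\label{average}
  h(i\wedge j)=\tfrac12\bigl(h(i)+h(j)\bigr).
\end{equation}
Since $h(r)=0$, leaves in different branches have opposite depths.

Let the root have degree at least $3$. Given any leaf $i$, take leaves $j,k$
from two other branches. Then
\[
  h(i)=-h(j)=h(k)=-h(i),
\]
so every leaf has depth zero. Every other node is the lowest common ancestor of
leaves taken from the subtrees of two of its children, so it has depth zero by
\eqref{average}. Therefore $\w=0$, and the rank is $N-1$.

The case of degree $2$, which the theorem does not need, is in
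Appendix~\ref{app:two}. \qed

\begin{theorem}[{\citealp[Theorem~2.4]{DHY}}]\label{main}
Let the root of $\TA$ have degree at least $3$. Let $\TB$, $\w_B\ge0$ and
$\lambda_A>0$ be arbitrary, and let $U$ be any spanning set of pairs.
\begin{enumerate}
\item[(a)] The NNLS problem \eqref{nnls} has exactly one solution $\w^*$. It is
non-zero unless $\delta_{ij}=0$ for all $(i,j)\in U$.
\item[(b)] If \eqref{system} has an exact solution, then that solution is unique
and is already determined by the equations in $U$. If it is non-negative, it
equals $\w^*$.
\item[(c)] The solution can be taken to be strictly positive. Precisely,
contracting the edges on which $\w^*$ vanishes changes no distance between
samples and no TWD on $\TA$, and the remaining weights are the unique solution
of \eqref{nnls} on the contracted tree.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:}
By Lemma~\ref{rank}, the $\y_{ij}$ with $(i,j)\in U$ span $\R^{N-1}$. So the
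linear map $L\w=(\lambda_A\w^\top\y_{ij})_{(i,j)\in U}$ is injective.

(a) The image of the orthant $\{\w\ge0\}$ under an injective linear map is
non-empty, closed and convex. It therefore has exactly one point nearest to
$(\delta_{ij})_{(i,j)\in U}$ in the Euclidean norm, and this point has exactly
one preimage $\w^*$. The derivative of $t\mapsto F_U(t\bs{1})$ at $0$ is
$-2\lambda_A\sum_{U}\delta_{ij}\|\y_{ij}\|_1$. If some $\delta_{ij}$ in this sum
is positive, then $i\ne j$ and $\y_{ij}\ne0$. The derivative is then negative,
so $\w^*\ne0$.

(b) The first claim is the injectivity of $L$. A non-negative exact solution
has $F_U=0$, so it is the minimiser.

(c) When an edge is contracted, the merged node keeps the labels of both ends.
This deletes the row of that edge from $\bs{Z}^{(A)}$ and from $\Y$. A row of
weight zero contributes neither to a distance $(\w^*)^\top\y_{ij}$ nor to a TWD
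$\|\operatorname{diag}(\w^*)\bs{Z}^{(A)}(\bs{b}-\bs{b}')\|_1$ between histograms
$\bs{b},\bs{b}'$. On the contracted tree, \eqref{nnls} is the original problem
restricted to weights that vanish on the contracted edges. These include
$\w^*$, which therefore remains the only minimiser. \qed

\subsection{A basis set can be found in linear time}

The proof of Lemma~\ref{rank} needs only one equation for each unknown depth.
Let the root have degree at least $3$, and fix leaves $p,q,s$ in three different
branches. Form a set $U_0$ from:
\begin{enumerate}
\item the pairs $(p,q)$, $(q,s)$ and $(s,p)$;
\item for every other leaf $i$, a pair $(i,i')$, where $i'\in\{p,q\}$ lies
outside the branch of $i$;
\item for every non-leaf node $v\ne r$, a pair of leaves $(i_v,j_v)$ with
$i_v\wedge j_v=v$.
\end{enumerate}

\begin{proposition}\label{basis}
The columns of $\Y$ indexed by $U_0$ form a basis of $\R^{N-1}$. Given the lists
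of children, one can construct $U_0$ and solve $\w^\top\y_{ij}=D_{ij}$,
$(i,j)\in U_0$, for any real $D_{ij}$, in $\mathcal{O}(N)$ operations.
\end{proposition}

\noindent\textbf{Proof:} Appendix~\ref{app:basis}. \qed

\medskip
For $D_{ij}=\delta_{ij}/\lambda_A$, this gives the NNLS solution on $U_0$
whenever the result is non-negative. Otherwise the constrained problem still
has to be solved.

\section{Sharpness on a toy dataset}\label{toy}

Theorem~2.4 of \citet{DHY} is worded in terms of a solution of \eqref{system},
while the text introducing it, its proof and the algorithm all use NNLS. We show
that the stronger reading, in which all equations hold exactly, is false. Take
\[
  \bs{X}=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix},
\]
and let both trees consist of a root joined to four leaves. With
$\w_B=(\beta_1,\dots,\beta_4)\ge0$,
\[
  \delta_{12}=\delta_{34}=\frac{\beta_1+\beta_3}{2},\qquad
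  \delta_{23}=\delta_{14}=\frac{\beta_2+\beta_4}{2},\qquad
  \delta_{13}=\delta_{24}=\frac{\beta_1+\beta_2+\beta_3+\beta_4}{2}.
\]
On $\TA$ we have $\w^\top\y_{ij}=w_i+w_j$ for $i\ne j$. An exact solution would
make each of $\delta_{12}+\delta_{34}$, $\delta_{23}+\delta_{14}$ and
$\delta_{13}+\delta_{24}$ equal to $\lambda_A\sum_i w_i$, which forces $\w_B=0$.
So \eqref{system} is inconsistent for every non-zero $\w_B\ge0$ and every
$\lambda_A>0$.

The minimiser also depends on $U$. Set $\w_B=\bs{1}$ and $\lambda_A=1$. When $U$
contains all pairs, uniqueness and cyclic symmetry give $\w^*=t\bs{1}$.
Minimising $4(2t-1)^2+2(2t-2)^2$ then gives $t=2/3$. On the basis set
$\{(1,2),(2,3),(3,1),(4,1)\}$, the vector $(1,0,1,0)$ has zero residual, so it is
the minimiser. In this second case, the contraction in Theorem~\ref{main}(c)
places the distinct samples $2$ and $4$ at the same node.

\section{Conclusions and perspectives}

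The uniqueness of the Tree-WSV update follows from the averaging rule
\eqref{average}, and each hypothesis on the tree has one role. Three branches
at the root force the leaf depths to vanish, and two children at each remaining
inner node carry this to the whole tree. The result concerns a single update
and makes no claim about convergence of the alternating iteration. Since
different spanning sets can give different updates, it would be useful to know
which basis best approximates the fit on all pairs.

\appendix

\section{Proof of Lemma \ref{rank} for a root of degree two}\label{app:two}

Let $\w^\top\Y=0$. Leaves in different branches have opposite depths, so for
some $t$ all leaves of one branch have depth $t$ and all leaves of the other
have depth $-t$. By \eqref{average}, the same holds for all nodes of the two
branches. Hence $\w$ equals $t$ and $-t$ on the two root edges and vanishes
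elsewhere. Conversely, every such $\w$ satisfies $\w^\top\Y=0$, because a
leaf-to-leaf path uses both root edges or neither. The left kernel of $\Y$ thus
has dimension one, and the rank is $N-2$. \qed

\section{Proof of Proposition \ref{basis}}\label{app:basis}

The list defining $U_0$ has $3+(n-3)+(N-n-1)=N-1$ entries. By \eqref{depth} and
$h(r)=0$, any solution of the corresponding equations satisfies, in order,
\begin{gather*}
  h(p)=\tfrac12(D_{pq}+D_{sp}-D_{qs}),\qquad
  h(q)=D_{pq}-h(p),\qquad h(s)=D_{sp}-h(p),\\
  h(i)=D_{ii'}-h(i')\quad\text{for every other leaf } i,\\
  h(v)=\tfrac12\bigl(h(i_v)+h(j_v)-D_{i_vj_v}\bigr)
  \quad\text{for every non-leaf node } v\ne r.
\end{gather*}
These formulas determine all depths, and hence $\w$. The square system therefore
has at most one solution, so its matrix is invertible and the formulas give its
solution. They take a bounded number of operations per node.

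To construct $U_0$, traverse the tree once, recording for each non-root node
its branch and one leaf of its subtree. Take $p,q,s$ to be the leaves recorded
at three children of $r$, and $i_v,j_v$ to be those recorded at two children of
$v$. Take $i'=q$ if $i$ is in the branch of $p$, and $i'=p$ otherwise. This also
takes $\mathcal{O}(N)$ operations. \qed

\end{document}
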